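# Inapproximability Thresholds for Attributed Bipartite Co-clustering

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Attributed Bipartite Co-clustering (ABC) asks for disjoint co-clusters of maximum excess bipartite modularity density. Each side of a co-cluster must be connected and have minimum degree at least $\mu$ in a similarity graph. The optimum always lies in $[0,1)$. Kim et al. (PVLDB 2022) state that, for $\mu\ge3$, ABC is NP-hard and is not in APX unless P = NP. We prove the largest possible constant gap: for all fixed $\mu\ge3$ and $0<\varepsilon<1/2$, it is NP-hard to distinguish optimum at least $1-\varepsilon$ from optimum $0$. We also prove that, unless P = NP, no finite approximation ratio is achievable for any fixed $\mu\ge1$, and no constant additive error below $1$ is achievable for any fixed $\mu\ge0$. Two polynomial-time algorithms show that the thresholds $\mu=3$ and $\mu=1$ are exact unless P = NP.

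## 1 INTRODUCTION

A co-cluster of a bipartite network consists of a group of nodes from each side, with many edges between the two groups. When the nodes carry attributes, each group should also be internally similar. Kim, Feng, Cong, Zhu, Yu and Miao [14] formalized this task as the ABC problem. Its objective is the excess bipartite modularity density (EBMD), and its parameter $\mu$ is the number of similar nodes that each node needs in its group.

Theorems 3 and 4 of [14] state that ABC is NP-hard for $\mu\ge3$ and has no constant-factor approximation unless P = NP. We know of no stronger earlier result for this problem. Those statements leave open the cases $\mu\le2$, ratios that grow with the input, and additive guarantees. Moreover, their reduction lets $\mu$ grow with the input, and the L-reduction uses a parameter $\alpha=4N^2$ that also grows with the input. Our proofs are independent of that reduction.

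For fixed $\mu$, let $\mathrm{Gap}(a,b)$ be the problem of distinguishing $\mathrm{OPT}\ge a$ from $\mathrm{OPT}\le b$. Table 1 gives our classification.

**Table 1: Complexity of ABC, for every sufficiently small fixed $\varepsilon>0$**

| | $\mathrm{Gap}(1-\varepsilon,0)$ | $\mathrm{Gap}(1/2000,0)$ | $\mathrm{Gap}(1-\varepsilon,\varepsilon)$ |
|---|---|---|---|
| $\mu\ge3$ | NP-hard | NP-hard | NP-hard |
| $\mu=1,2$ | polynomial | NP-hard | NP-hard |
| $\mu=0$ | polynomial | polynomial | NP-hard |

Our contributions are the following.

1. **The largest gap for $\mu\ge3$.** Even when a nearly perfect solution exists, it is NP-hard to find one co-cluster of positive score (Theorem 1).
2. **No ratio for $\mu\ge1$.** Unless P = NP, no polynomial-time algorithm has a finite approximation ratio, however fast the ratio grows with the input (Theorem 2).
3. **Optimal additive hardness for every $\mu$.** The empty solution has additive error less than $1$, and guaranteeing any smaller constant is NP-hard (Theorem 3).
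4. **Matching algorithms.** For $\mu=0$ there is a polynomial approximation ratio (Theorem 4). For $\mu\le2$ a positive co-cluster can be found whenever the optimum is close enough to $1$ (Theorem 5).

## 2 THEORETICAL ANALYSIS

Let $G=(U,V,E)$ be a simple unweighted bipartite network with $m=|E|\ge1$ and density $p=m/(|U||V|)$. Write $\Gamma(u)$ for the neighbors of $u$ in $G$, and put $d_u=|\Gamma(u)|$ and $d(A)=\sum_{u\in A}d_u$.

**Definition 1.** *(EBMD [14]).* A co-cluster is a pair $c=(A,B)$ of nonempty sets $A\subseteq U$ and $B\subseteq V$. Let $l=l(A,B)$ be the number of edges between them, and put

$$\rho=\frac{l}{|A||B|},\qquad x=\rho-p,\qquad X(c)=x\,\frac{l}{m}-x^2\,\frac{d(A)d(B)}{m^2}.$$

The EBMD of a family of node-disjoint co-clusters is the sum of their scores $X(c)$. We call $c$ *positive* if $X(c)>0$.

We also use the normalized product of the mean degrees,

$$\delta=\frac1m\cdot\frac{d(A)}{|A|}\cdot\frac{d(B)}{|B|}.$$

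**Lemma 1.** *Every co-cluster has $X(c)\le(1-p)\,l/m$. If $x\le0$, and in particular if $l=0$, then $X(c)\le0$. If $l>0$, then*

$$X(c)=\frac{x\,l}{m}\Big(1-\frac{x\delta}{\rho}\Big).\tag{1}$$

*A co-cluster with $x>0$ and $\delta\le1$ is positive.*

*Proof.* The first two claims follow from $X(c)\le xl/m$ and $x\le1-p$. Substituting $d(A)d(B)=\delta ml/\rho$ gives (1). The last claim follows from (1), since $x<\rho$. □

## 3 PROBLEM DEFINITION AND HARDNESS

Attributes enter the problem only through two *similarity graphs*, one on $U$ and one on $V$. These may be arbitrary, because [14] allows similarity to be given by the links of a social network.

**Definition 2.** *(Similarity constraint [14]).* A nonempty subset of $U$ or of $V$ is *feasible* if it induces a connected subgraph of minimum degree at least $\mu$ in its similarity graph. A co-cluster is feasible if both its sides are.

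**Problem definition 1.** *(ABC [14]).* Find a family of node-disjoint feasible co-clusters of maximum EBMD. The maximum is denoted by $\mathrm{OPT}$.

**Remark 1.** As in [14], nodes may be left unclustered. We allow the empty family, so $0\le\mathrm{OPT}\le1-p$ by Lemma 1. In [14], co-clusters are also described informally as dense. No threshold is given there, and we leave density to the objective. Our hardness proofs remain valid if $\rho\ge2/3$ is required as well.

We use two published results.

**Fact 1** (Guruswami and Lee [9]). *Fix $k\ge2$ and $\eta>0$. Given a hypergraph on $n$ vertices, it is NP-hard to distinguish the following cases.*

- *YES: the vertices can be colored with $k$ colors so that every hyperedge contains every color.*
- *NO: every set of at least $\eta n$ vertices contains a hyperedge.*

**Fact 2** (Håstad [11]). *Given a CNF formula with exactly three literals per clause, it is NP-hard to distinguish the case that it is satisfiable (YES) from the case that every assignment satisfies at most $9/10$ of its clauses (NO).*

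### 3.1 The largest gap

A node of similarity degree exactly $\mu$ forces all its neighbors into any feasible set containing it. This device is familiar from work on minimum-degree subgraphs [2, 3]. We apply it to the following blocks.

**Lemma 2.** *Let $\mu\ge3$, and let $N\ge2\mu$ and $0\le t\le N$ be even. One can construct a connected graph on $N$ nodes in which $t$ nodes have degree $\mu-1$ and the others have degree $\mu$.*

*Proof.* On $\mathbb Z_{N/2}\times\{0,1\}$, join $(j,0)$ to $(j+a,1)$ for $a=0,\dots,\mu-1$. The edges with $a\in\{0,1\}$ form a Hamiltonian cycle, and those with $a=2$ form a perfect matching. Delete $t/2$ edges of this matching. □

**Theorem 1.** *For all fixed $\mu\ge3$ and $0<\varepsilon<1/2$, $\mathrm{Gap}(1-\varepsilon,0)$ is NP-hard. This holds even when $|V|$ is a constant depending only on $\mu$ and $\varepsilon$.*

*Proof.* Fix an integer $K\ge5/\varepsilon$ and apply Fact 1 with $k=K^4+K$ and $\eta=K^{-2}$. List every hyperedge twice, so that the number of hyperedges and all vertex degrees are even.

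*Similarity graph on $U$.* For each $i\in[K]$ and each hyperedge $e$, create a *demand port* $q_{i,e}$. Join it to new *supply ports* $r_{i,e,w}$, one for each $w\in e$. Let $\Pi$ be the total number of ports, and set

$$s=2\mu K\Pi,\qquad N=ns,\qquad T=K^3N.$$

Then $\Pi\le N/K$. Using Lemma 2, add the following connected blocks.

- For each $i\in[K]$, add a block $P_i$ of $N$ nodes. Attach each $q_{i,e}$ to $\mu-1$ of its nodes.
- For each vertex $w$, add a block $Q_w$ of $T/n$ nodes. Attach each $r_{i,e,w}$ to $\mu$ of its nodes.

In each block the number of attachments is even and at most the block size. Take this number as $t$, and use each node of degree $\mu-1$ for one attachment. Every block node now has similarity degree exactly $\mu$. Finally, add $N/K$ *boosters*, which have no similar nodes. Thus

$$T\le|U|\le T+KN+2N/K\le(1+2K^{-2})\,T.$$

*The side $V$ and the edges.* The similarity graph on $V$ consists of disjoint cliques $B_1,\dots,B_K$ of size $\mu+1$. These are its only feasible sets. The set $E$ joins $P_i$ completely to $B_i$, and joins every booster to all of $V$. Hence

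$$m=(\mu+1)(K+1)N,\qquad p=\frac{(1+1/K)\,N}{|U|}.$$

*YES case.* Let $C_1,\dots,C_K$ be the $K$ smallest color classes. Each has at most $n/(k-K+1)\le n/K^4$ vertices and meets every hyperedge. Discard from them any vertices that lie in no hyperedge. Let $A_i$ consist of $P_i$, the blocks $Q_w$ with $w\in C_i$, and all ports attached to these blocks. The sets $A_i$ are disjoint.

Each $q_{i,e}$ has $\mu-1$ neighbors in $P_i$ and is joined to a supply port in $A_i$. Every other node of $A_i$ has at least $\mu$ neighbors in $A_i$ by construction. Each chosen $Q_w$ is linked to $P_i$ through ports, so $A_i$ is feasible.

We have $|A_i|\le N+T/K^4+\Pi\le(1+2/K)N$ and $p\le1/K$. Therefore $(A_i,B_i)$ has $x\ge1-3/K$. It also has $l=d(A_i)=m/(K+1)$ and $d(B_i)=m/K$. Summing over $i$ gives

$$\mathrm{OPT}\ge\frac{K}{K+1}\Big(1-\frac3K-\frac1K\Big)\ge1-\frac5K\ge1-\varepsilon.$$

*NO case.* Let $(A,B_i)$ be feasible. The set $A$ contains no booster, so $l=0$ unless $A$ meets $P_i$. Suppose that it does.

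A feasible set that meets a block contains the whole block and its ports. Thus $A$ contains every $q_{i,e}$. This port has only $\mu-1$ neighbors in $P_i$, so $A$ contains some $r_{i,e,w}$. That port has only one neighbor outside $Q_w$, so $Q_w\subseteq A$.

The set $\{w:Q_w\subseteq A\}$ therefore meets every hyperedge, and its complement has fewer than $\eta n$ vertices. Hence $|A|>(1-K^{-2})T$. Since $(1+1/K)(1-K^{-2})\ge1+2K^{-2}$ for $K\ge4$,

$$\rho<\frac{N}{(1-K^{-2})T}\le\frac{(1+1/K)N}{(1+2K^{-2})T}\le p.$$

By Lemma 1, no feasible co-cluster is positive, so $\mathrm{OPT}=0$. □

### 3.2 No approximation ratio

For $\mu\le2$ the blocks of Lemma 2 are unavailable. Instead, we use the degree term of EBMD to make some nodes costly. The arrangement of one costly gate followed by costs and rewards follows the hardness argument of Feigenbaum, Papadimitriou and Shenker for net-worth maximization [7].

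**Theorem 2.** *For every fixed $\mu\ge1$, $\mathrm{Gap}(1/2000,0)$ is NP-hard. Hence ABC has no polynomial-time algorithm with a finite approximation ratio unless P = NP.*

*Proof.* Take a formula from Fact 2 with $h$ clauses and $n\le3h$ variables. Let $o_z\ge1$ count the occurrences of variable $z$, so that $\sum_z o_z=3h$. Put $b=\mu+1$, $s=100\mu$, $H=sh$ and $N=10H$.

*Similarity graph on $U$.* Create the following nodes, each with a *charge* $\kappa$.

- There are $N$ *core* nodes of charge $0$ and one *gate* of charge $0.9H$. Together they form a clique.
- Each variable $z$ has two *literal* nodes of charge $so_z$, both joined to the gate.
- Each variable $z$ has a clique of $so_z$ nodes, completely joined to its two literals. Each clause has a clique of $s$ nodes, completely joined to its literals. We call these cliques *groups*. Their $4H$ nodes each have charge $-1$.

Let $D$ be the sum of $1+\kappa$ over the gate and the literals. Then $D=6.9H+2n+1\le7H$. Add $2D+1$ boosters with no similar nodes.

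*The side $V$ and the edges.* The similarity graph on $V$ is a clique $B$ of size $b$ together with isolated dummy nodes, so $B$ is its only feasible set. In $E$, join all core nodes and boosters to all of $B$. Then add edges to private dummies until every non-booster $u\in U$ has $d_u=2b(1+\kappa(u))$. This gives $m=b(2N+4D+1)$. Add edgeless dummies until $|V|\ge m(m+1)$.

Each node of $B$ has degree $N+2D+1=(m+b)/(2b)$. Write $\kappa(A)$ for the total charge of $A$. Every feasible $(A,B)$ then satisfies

$$\delta=\Big(1+\frac{\kappa(A)}{|A|}\Big)\Big(1+\frac bm\Big).\tag{2}$$

If $A$ misses the core, then $l=0$. Otherwise $\rho\ge1/|U|$, so $p/\rho\le m/|V|$ and

$$\frac{x}{\rho}\ge\frac{m}{m+1}.\tag{3}$$

*YES case.* Let $A$ contain the core, the gate, all groups, and the true literals of a satisfying assignment. This set is feasible, with $|A|\le15H$ and $\kappa(A)=0.9H+3H-4H=-H/10$. Thus $\rho\ge2/3$, and $x\ge1/2$ by (3). Since $20bH\le m\le50bH$, we have $l/m\ge1/5$ and $b/m\le1/2000$. By (2),

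$$\delta\le(1-1/150)(1+1/2000)\le1-1/200.$$

Equation (1) gives $X(A,B)\ge\frac12\cdot\frac15\cdot\frac1{200}=\frac1{2000}$.

*NO case.* Let $A$ be feasible and meet the core. We claim that $\kappa(A)\ge0$. If $A$ omits the gate, it lies inside the core and has charge $0$. Otherwise, by connectivity, each group meeting $A$ has one of its literals in $A$.

Let $Z$ be the set of variables with both literals in $A$, and let $j$ count the clauses with a literal in $A$. A variable and its group contribute at least $so_z$ to $\kappa(A)$ if $z\in Z$, and at least $0$ otherwise. Hence

$$\kappa(A)\ge0.9H-s\Big(j-\sum_{z\in Z}o_z\Big).$$

Dropping one literal of each $z\in Z$ leaves a partial assignment that satisfies at least $j-\sum_{z\in Z}o_z$ clauses. This number is at most $0.9h$, which proves the claim.

Now (2) and (3) give $x\delta/\rho\ge1$, so $X(A,B)\le0$. Hence $\mathrm{OPT}=0$.

An algorithm with a finite ratio returns a positive value exactly when $\mathrm{OPT}>0$, so it would separate the two cases. □

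### 3.3 Additive hardness

The last reduction makes co-clusters compete for the nodes that keep them connected. We first build a hypergraph in which competition causes a small loss. The gadget is a simple dictatorship test, in the style of reductions for promise problems such as [4].

**Lemma 3.** *Fix $K\ge2$ and $\mu\ge0$. There are a constant $\gamma>0$ and a polynomial-time map from the formulas of Fact 2 to hypergraphs with $h\ge K$ hyperedges, counted with repetition, such that:*

- *in the YES case, some $K$-coloring has every color at least $\mu+1$ times in every hyperedge;*
- *in the NO case, of any two disjoint vertex sets, at least one misses $\gamma h$ or more hyperedges.*

*Proof.* Repeat the clause list so that there are at least $K$ clauses. Put $k=K(\mu+1)$, and give each variable a $k\times k$ grid of vertices. An assignment colors this grid by row index if the variable is true, and by column index if it is false.

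For each clause, consider the union of the grids of its variables. Make a subset of this union a hyperedge if it receives all $k$ colors under every assignment satisfying the clause. Each clause contributes between $1$ and $2^{3k^2}$ hyperedges.

In the YES case, color by a satisfying assignment and merge the colors in batches of $\mu+1$.

In the NO case, let $I$ and $J$ be disjoint. Define an assignment $a^*$ by making a variable true exactly when $I$ contains a full row of its grid.

Suppose that $I$ and $J$ each meet every hyperedge of some clause. The complement of $I$ in that clause's grids is then not one of its hyperedges. Hence, within those grids, $I$ contains a whole color class of some assignment $a$ satisfying the clause. Likewise, $J$ contains a whole color class of such an assignment $a'$. Rows meet columns and $I\cap J=\emptyset$, so $a=a'$ on the variables of the clause. If one of these variables is true under $a$, then $I$ contains a row of its grid. If it is false, then $J$ contains a column, so $I$ contains no row. Thus $a^*$ agrees with $a$ and satisfies the clause.

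Consequently, at least a tenth of the clauses have a hyperedge missed by $I$ or by $J$. We may take $\gamma=2^{-3k^2}/20$. □

We amplify this loss along a tree, in the spirit of the recursive compositions used for Steiner problems [10, 15].

**Theorem 3.** *For all fixed $\mu\ge0$ and $0<\varepsilon<1/2$, $\mathrm{Gap}(1-\varepsilon,\varepsilon)$ is NP-hard, even when $|V|$ is a constant depending only on $\mu$ and $\varepsilon$. Hence no constant additive error below $1$ is achievable in polynomial time unless P = NP.*

*Proof.* Fix an integer $K\ge3/\varepsilon$. Let $(W,\mathcal E)$ be the hypergraph of Lemma 3, with $n=|W|$. Choose a constant $L$ with $(1-\gamma)^{L/2}\le1/K$.

*Construction.* The set $U$ has a *bag* $W_\sigma$ for each string $\sigma$ of at most $L$ hyperedges. If $|\sigma|<L$, the bag is a copy of $W$. If $|\sigma|=L$, we call $\sigma$ a *leaf*, and its bag has $Kn$ *terminals* of each color $i\in[K]$. There are $N=Knh^L$ terminals of each color, and at most $nh^L=N/K$ nonterminals.

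In the similarity graph, the root bag is a clique. For $|\sigma|<L$ and $e\in\mathcal E$, the copy of $e$ in $W_\sigma$ is completely joined to $W_{\sigma e}$. The side $V$ consists of disjoint similarity cliques $B_1,\dots,B_K$ of size $\mu+1$. The set $E$ joins every terminal of color $i$ to all of $B_i$. Thus $p=N/|U|\le1/K$.

*YES case.* Color every copy of $W$ as in Lemma 3, and let $A_i$ be the set of all nodes of color $i$. Its root nodes form a clique of size at least $\mu+1$. Every other node of $A_i$ has at least $\mu+1$ neighbors of color $i$ in its parent bag. So $A_i$ is feasible.

The co-cluster $(A_i,B_i)$ has $x\ge1-2/K$ and $l=d(A_i)=d(B_i)=m/K$. Hence $\mathrm{OPT}\ge1-3/K\ge1-\varepsilon$.

*NO case.* A solution has at most one co-cluster $(A_i,B_i)$ for each $i$. Put $A_i=\emptyset$ if it has none. Choose a uniformly random leaf $\lambda=e_1\cdots e_L$, and let $R_i$ be the event that $A_i$ meets $W_\lambda$. By Lemma 1, the solution has value at most $\frac1K\sum_i\Pr[R_i]$.

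Say that $i$ *owns* a non-leaf string $\sigma$ if $A_i$ misses fewer than $\gamma h$ hyperedges of $W_\sigma$. By Lemma 3, each string has at most one owner. Let $O_i$ be the event that $i$ owns more than $L/2$ of the $L$ proper prefixes of $\lambda$. The events $O_i$ are pairwise disjoint. We claim that

$$\Pr[R_i\setminus O_i]\le1/K.\tag{4}$$

If $A_i$ misses the root bag, connectivity confines it to one of the $h$ subtrees below the root. Then $\Pr[R_i]\le1/h\le1/K$.

Suppose that $A_i$ meets the root bag. Say that step $t$ *succeeds* if $A_i$ meets the copy of $e_t$ in $W_{e_1\cdots e_{t-1}}$. That copy separates the subtree at $e_1\cdots e_t$ from the rest of the graph. So $R_i$ implies that all $L$ steps succeed.

Let $j_t$ count the prefixes of lengths $0,\dots,t-1$ that $i$ does not own. Put $M_t=(1-\gamma)^{-j_t}$ if the first $t$ steps succeed, and $M_t=0$ otherwise. A step from a prefix not owned by $i$ succeeds with conditional probability at most $1-\gamma$. Hence $\mathbb E M_L\le M_0=1$. On $R_i\setminus O_i$ we have $M_L\ge(1-\gamma)^{-L/2}\ge K$, so Markov's inequality gives (4).

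It follows that $\sum_i\Pr[R_i]\le2$, and $\mathrm{OPT}\le2/K\le\varepsilon$. □

**Overview of the algorithms.** The next two sections show that, unless P = NP, Theorem 2 does not extend to $\mu=0$ and Theorem 1 does not extend to $\mu\le2$.

## 4 SINGLE-EDGE ALGORITHM

When $\mu=0$, the endpoints of any edge form a feasible co-cluster. The algorithm returns an edge $(u,v)$ that minimizes $d_ud_v$.

**Theorem 4.** *For $\mu=0$, this co-cluster has score at least $\mathrm{OPT}/(|U||V|)$.*

*Proof.* Since $\sum_{(u,v)\in E}d_ud_v\le d(U)d(V)=m^2$, the chosen edge has $\delta\le1$. It also has $\rho=1$. By (1), its score is at least $(1-p)p/m=(1-p)/(|U||V|)$. Finally, $\mathrm{OPT}\le1-p$. □

**Time complexity.** The algorithm takes $O(|U|+|V|+m)$ time.

## 5 COVERING ALGORITHM

The algorithm first finds a small node set that spans many edges. It then covers enough of this set by feasible sets. Finally, it tests pairs of components of the cover. Only the covering step needs $\mu\le2$.

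**Lemma 4.** *Let $\mu\in\{1,2\}$, and let $P$ be a node set in a similarity graph. In polynomial time one can find a union $Y$ of feasible sets, possibly empty, such that $|Y|\le96|P|$ and*

$$|(A\cap P)\setminus Y|\le|A|/16\quad\text{for every feasible }A.$$

*Proof.* Start with $Y=\emptyset$, and call the nodes of $P\setminus Y$ *marked*. We give a subroutine that looks for a feasible set with marked fraction at least $1/96$. It succeeds whenever some feasible $A$ has marked fraction at least $1/16$. Add its output to $Y$, and repeat until it fails. Each round adds at most $96$ nodes per newly covered node of $P$, so this proves the lemma.

For $\mu=1$, the subroutine returns a non-isolated marked node together with one neighbor.

For $\mu=2$, call a closed walk a *tour* if it never uses the same edge twice in cyclic succession. Tours are the closed walks of a digraph whose nodes are the oriented edges. Karp's mean-cycle algorithm [12] therefore finds a tour that maximizes the fraction of visits to marked nodes and repeats no oriented edge.

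If $A$ exists, this fraction is at least $1/32$. To see this, select two edges inside $A$ at each node of $A$. Order the selected edges cyclically around each node, and always leave a node by the successor of the entering edge. This partitions the oriented selected edges, of which there are at most $4|A|$, into tours. Together these tours visit each node of $A$ at least twice, so they make at least $|A|/8$ marked visits.

Now suppose that the computed tour visits some node at least four times. Take four visits, with entering edges $i_1,\dots,i_4$ and leaving edges $o_1,\dots,o_4$. The $o_k$ are distinct, so each $i_j$ equals at most one of them. Among the six pairs $\{j,k\}$, some pair therefore has $i_j\ne o_k$ and $i_k\ne o_j$. Cutting at these two visits gives two shorter tours, one of which still has marked fraction at least $1/32$.

Repeat until every node is visited at most three times. The node set of the final tour is connected, has minimum degree at least $2$, and has marked fraction at least $1/96$. □

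**Theorem 5.** *For $\mu\le2$, a deterministic polynomial-time algorithm finds a positive feasible co-cluster whenever $\mathrm{OPT}\ge1-2^{-154}$.*

*Proof.* Theorem 4 handles $\mu=0$, so let $\mu\in\{1,2\}$. Put $\eta=2^{-77}$ and $\beta=2^{-19}$.

For the analysis, fix an optimal solution. Call one of its co-clusters *good* if $l>0$ and $X(c)\ge(1-\eta)l/m$. If $m'$ edges lie in no good co-cluster, Lemma 1 gives $1-\eta^2\le\mathrm{OPT}\le1-\eta m'/m$. Thus $m'\le\eta m$.

By (1), a good co-cluster $(A_i,B_i)$ has $x_i\ge1-\eta$ and $x_i\delta_i/\rho_i\le\eta$. Hence

$$\rho_i\ge1-\eta,\qquad\delta_i\le2\eta,\qquad\sum_i|A_i||B_i|\le2m.\tag{5}$$

In particular, the good co-clusters contain at most $2\eta m$ non-edges in total.

*Step 1: find a small set spanning many edges.* Give $u\in U$ the weight $\nu(u)=d_u+m/|U|$, and $v\in V$ the weight $\nu(v)=d_v+m/|V|$. The total weight is $4m$. For $T\subseteq U\cup V$, let $l(T)$ count the edges of $E$ inside $T$.

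Start with $Z=\emptyset$. While $\nu(Z)<\beta m$, find a pair $(u,v)\in U\times V$ with $d_ud_v\le4\eta m$ and a set

$$T\subseteq(\Gamma(u)\cup\Gamma(v))\setminus Z\quad\text{with}\quad l(T)>\nu(T)/8,$$

and add $T$ to $Z$. For each pair, maximizing $l(T)-\nu(T)/8$ is the standard minimum-cut computation for dense subgraphs [8].

Such a set always exists. For a uniformly random $(u,v)\in A_i\times B_i$, (5) shows that

$$\frac{d_ud_v}{m}+\frac{|A_i\setminus\Gamma(v)|}{|A_i|}+\frac{|B_i\setminus\Gamma(u)|}{|B_i|}$$

has mean at most $4\eta$. Choose a pair for which it is at most $4\eta$, and put $T_i=(A_i\cap\Gamma(v))\cup(B_i\cap\Gamma(u))$. Then $l(T_i)\ge l(A_i,B_i)-4\eta|A_i||B_i|$. The sets $T_i$ are disjoint, and deleting $Z$ removes fewer than $\beta m$ edges. Therefore

$$\sum_i l(T_i\setminus Z)\ge(1-9\eta-\beta)m>\frac m2\ge\frac18\sum_i\nu(T_i\setminus Z),$$

so some $T_i\setminus Z$ qualifies.

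Every added set has $\nu(T)<8l(T)\le8d_ud_v\le\beta m$. At termination,

$$\beta m\le\nu(Z)\le2\beta m,\qquad l(Z)\ge\nu(Z)/8.$$

*Step 2: cover it.* Apply Lemma 4 to $P=Z\cap U$ and $P'=Z\cap V$, obtaining $Y$ and $Y'$. Consider the edges inside $Z$ that lie in a good co-cluster and have an endpoint outside $Y\cup Y'$. Their number is at most

$$\frac1{16}\sum_i\big(|A_i||B_i\cap P'|+|B_i||A_i\cap P|\big)\le\frac{d(P')+d(P)+4\eta m}{16}\le\frac{\nu(Z)}{16}+\eta m.$$

At most $\eta m$ edges lie in no good co-cluster, so $l(Y,Y')\ge(\beta/16-2\eta)m$.

Also, $|P|/|U|+|P'|/|V|\le\nu(Z)/m\le2\beta$. This gives $p|Y||Y'|\le96^2\beta^2m\le\beta m/32$. Hence

$$l(Y,Y')-p|Y||Y'|\ge(2^{-24}-2\eta)\,m.\tag{6}$$

*Step 3: test the components.* Every similarity component of $Y$ or $Y'$ is feasible. Evaluate all pairs consisting of a component of $Y$ and a component of $Y'$, and return the best pair.

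Suppose that no pair is positive. By Lemma 1, every pair has $\rho\le p$ or $\delta>1$. Pairs of the first kind contain at most $p|Y||Y'|$ edges in total. Let $E^*$ be the set of edges that lie both in a pair of the second kind and in a good co-cluster. By (6),

$$|E^*|\ge(2^{-24}-3\eta)m>2^{-25}m.\tag{7}$$

For a node $u\in Y\cup Y'$, let $D_u$ be the mean of the degrees $d_w$ over its component. Every $(u,v)\in E^*$ has $D_uD_v>m$. Since $u$ lies on at most $d_u$ edges of $E^*$,

$$\sum_{(u,v)\in E^*}\frac{D_u}{d_u}\le\sum_{u\in Y}D_u=d(Y)\le m.$$

The same bound holds for $\sum D_v/d_v$. Moreover, (5) gives

$$\sum_{(u,v)\in E^*}\frac{d_ud_v}{m}\le\sum_i\delta_i|A_i||B_i|\le4\eta m.$$

By Hölder's inequality,

$$|E^*|\le\sum_{(u,v)\in E^*}\Big(\frac{D_u}{d_u}\cdot\frac{D_v}{d_v}\cdot\frac{d_ud_v}{m}\Big)^{1/3}\le(4\eta)^{1/3}m=2^{-25}m.$$

This contradicts (7), so the returned pair is positive. □

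**Time complexity.** Let $n=|U|+|V|$. Step 1 uses $O(n^3)$ minimum cuts. Step 2 uses $O(n)$ calls to the subroutine of Lemma 4. Step 3 evaluates $O(n^2)$ pairs.

## 6 RELATED WORK

The closest work is that of Kim et al. [14], whose reduction starts from the minimum subgraph of minimum degree problem studied by Amini et al. [2]. Their objective adapts the excess modularity density of Chen, Singh and Bassler [5] to bipartite networks.

For ordinary modularity, Dinh, Li and Thai [6] exclude every approximation ratio by proving that positivity of the optimum is NP-hard to decide, on graphs with weights or multiple edges. Theorems 1 and 2 use the same principle. Here the graphs are simple, and the positive value is an absolute constant, arbitrarily close to $1$ when $\mu\ge3$.

Maximizing Barber's bipartite modularity is NP-hard [16], but it can be done in polynomial time with additive error about $0.42$ [13]. Theorem 3 rules out any such guarantee for ABC unless P = NP. Sukeda, Miyauchi and Takeda [17] prove NP-hardness for a variant of modularity density maximization. The use of neighborhoods as candidate clusters in Section 5 comes from pivot methods for correlation clustering [1].

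## 7 CONCLUSION

Assuming P ≠ NP, ABC has a polynomial-time approximation with a finite ratio only when $\mu=0$. It has no nontrivial constant additive guarantee for any fixed $\mu$. Distinguishing optimum at least $1-\varepsilon$ from optimum $0$ is NP-hard for all small $\varepsilon$ exactly when $\mu\ge3$.

Two quantitative questions remain. For $\mu\in\{1,2\}$, the supremum of the values $a$ for which $\mathrm{Gap}(a,0)$ is NP-hard lies between $1/2000$ and $1-2^{-154}$, and we have not optimized either constant. For $\mu=0$, the best ratio exceeds every constant and is at most $|U||V|$.
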